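# A square root barrier for discrete approximations of programs with probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of programs with a probabilistic constraint are known to be Hölder stable with rate 1/2 in the Kolmogorov distance. Hence $N$ well distributed scenarios give a solution error of about $N^{-1/2}$. We ask whether a better choice of scenarios and weights avoids the square root. The original distribution on $\mathbb R^s$ is $r$-concave and satisfies local smoothness and nondegeneracy conditions, which hold for all nondegenerate normal distributions. The error is measured uniformly over linear objectives and probability levels close to given ones. For $s\ge3$, every measure with $N$ atoms has an error of order at least $N^{-1/2}$, and this is sharp up to a logarithmic factor. For $s=2$ the lower bound is $N^{-2/3}$. It is attained for Archimedean distributions, in particular for independent components, but not by measures of low discrepancy. If the level is kept fixed and the distribution function is locally $\mathcal C^3$, then the error $N^{-1+o(1)}$ is attainable if and only if the level surface is locally additively separable.

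**Key words.** probabilistic constraints – scenario generation – Hölder stability – discrepancy – lower bounds

*Mathematics Subject Classification:* 90C15, 90C31, 11K38

## 1. Introduction

Let $\nu$ be a probability measure on $\mathbb R^s$, $s\ge2$, with distribution function $F_\nu$. For a cost vector $c$ with positive components and a level $p\in(0,1)$, we study the program

$$(P_\nu)\qquad \min\{\langle c,y\rangle \mid F_\nu(y)\ge p\}.$$

Its solution set $\Psi(\nu;c,p)$ is nonempty and compact, and its optimal value is denoted by $\varphi(\nu;c,p)$. The true distribution is $\mu$, and we write $F=F_\mu$. In computations, $\mu$ is often replaced by an element of the set $\mathcal P_N$ of probability measures with at most $N$ atoms, or scenarios. Their positions and weights are arbitrary.

We fix a point $y^0\in\mathbb R^s$ and impose the following condition in the whole paper. All cubes are parallel to the axes.

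**(A)** The measure $\mu$ is $r$-concave for some $r<0$. On an open cube $U$ centred at $y^0$, the function $F$ is of class $\mathcal C^2$, $F^r$ is strongly convex, $\partial_lF>0$ for all $l$, and $\partial_1\partial_2F>0$.

By $r$-concavity, $F^r$ is convex on $\mathbb R^s$ (see [13]). Therefore each $z\in U$ solves $(P_\mu)$ for the data $c=\nabla F(z)$, $p=F(z)$. Put $c^0=\nabla F(y^0)$ and $p^0=F(y^0)$. Let $C$ be a closed ball centred at $c^0$, and let $I$ be a compact interval with $p^0$ in its interior. Both are taken sufficiently small. In particular, for $(c,p)\in C\times I$ the program $(P_\mu)$ has a unique solution $y(c,p)\in U$ (Lemma 9). With $d_H$ denoting the Hausdorff distance, define

$$e(\nu)=\sup_{c\in C,\ p\in I}d_H\big(\Psi(\nu;c,p),\Psi(\mu;c,p)\big),\qquad E(N)=\inf_{\nu\in\mathcal P_N}e(\nu).$$

Thus $E(N)$ is the best accuracy of a scenario set that has to serve for all costs and levels near the nominal ones. We write $e_0(\nu)$ and $E_0(N)$ when $I$ is replaced by $\{p^0\}$.

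Continuing [14, 6], Henrion and Römisch [7] proved that solution sets of such programs are Hölder continuous with rate 1/2 in the Kolmogorov distance $d_K(\nu,\mu)=\sup|F_\nu-F|$. In their Example 17, a specially constructed sequence of discrete measures realizes this rate. Their simulations suggest that empirical measures do not behave in a Lipschitz way either. So discrete approximations *can* lose a square root. Our question is whether they *must*.

The answer matters for scenario generation. The smallest value of $d_K(\cdot,\mu)$ on $\mathcal P_N$ is $1/N$ up to logarithms [1, 11], which places $E(N)$ roughly between $N^{-1}$ and $N^{-1/2}$. The methods in [5, 9] select scenarios by minimizing a distance that appears in a stability estimate. Sample size estimates such as [10], and the recent perturbation analysis [17], also bound errors from above. Lower bounds for the discrepancy do not decide the question, because the stability inequality cannot be reversed. We know of no earlier lower bound for $E(N)$ beyond the trivial order $1/N$.

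Say that a sequence has exponent $\beta$ if it equals $N^{-\beta+o(1)}$. Under (A) we obtain the following exponents. Archimedean distributions and separability are defined in Sections 2 and 3.

| | $E(N)$ | $E_0(N)$ |
|---|---|---|
| $s=2$, Archimedean | $2/3$ | $1$ |
| $s=2$, general | between $1/2$ and $2/3$ | $1$ |
| $s\ge3$, separable level surface | $1/2$ | $1$ |
| $s\ge3$, not separable, $F\in\mathcal C^3(U)$ | $1/2$ | between $1/2$ and $\frac{9s}{9s+1}$ |

We do not determine the exact exponents in the two cells that contain ranges, nor the optimal logarithmic factors. Section 2 treats an interval of levels, Section 3 a single level, and Section 4 normal distributions. The letter $K$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $\mu,U,C,I$ and may change from line to line.

## 2. Hölder Rates for an Interval of Levels

The proofs for this section are given in the appendix. We first record what follows from known results.

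**Theorem 1.** *(cf. [7], Cor. 3, and [1], Th. 1) If $d_K(\nu,\mu)$ is sufficiently small, then $e(\nu)\le K\sqrt{d_K(\nu,\mu)}$. Consequently,*

$$E(N)\le KN^{-1/2}(\log N)^{(2s-1)/4}\qquad(N\ge2).$$

The theorem of Aistleitner, Bilyk and Nikolov [1] states that every Borel probability measure on $[0,1]^s$ has an $N$-point approximation with star discrepancy $O(N^{-1}(\log N)^{s-1/2})$. Identify $\mathbb R^s$ with $(0,1)^s$ coordinatewise and move boundary points slightly inwards. This gives

$$\inf_{\nu\in\mathcal P_N}d_K(\nu,\mu)\le KN^{-1}(\log N)^{s-1/2}.\tag{1}$$

For $s=2$, Maga [11] has reduced the logarithmic factor to $\log N$.

An $r$-concave distribution without almost surely constant components has a Lipschitz distribution function [8]. By (A), this applies to $F$. Since some atom of $\nu\in\mathcal P_N$ has mass at least $1/N$, comparing marginals shows that

$$d_K(\nu,\mu)\ge 1/(2N)\qquad(\nu\in\mathcal P_N).\tag{2}$$

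Our main result is a lower bound that holds for all scenario sets.

**Theorem 2.** *Under (A), there is $K>0$ such that the following holds for all $N$ and all $\nu\in\mathcal P_N$.*

1. *If $s\ge3$, then $e(\nu)\ge K^{-1}N^{-1/2}$.*
2. *If $s=2$, then*
$$e(\nu)\ge K^{-1}\max\Big\{N^{-2/3},\ \frac1{N\sqrt{d_K(\nu,\mu)}}\Big\}.$$

No relation between $\nu$ and $\mu$ is assumed. The bound is not caused by ties either: the proof only uses that *one* element of each set $\Psi(\nu;c,p)$ is close to $y(c,p)$. Combining the two theorems with (2) shows that the rate 1/2 is realized by every sequence of nearly optimal discrepancy.

**Corollary 3.** *Assume (A). If $\nu_N\in\mathcal P_N$ and $d_K(\nu_N,\mu)=N^{-1+o(1)}$, then $e(\nu_N)=d_K(\nu_N,\mu)^{1/2+o(1)}$.*

As in Roth's work on irregularities of distribution [15], the proof of Theorem 2 starts from regions without atoms. There a mixed difference of $F_\nu$ vanishes, while that of $F$ is positive. The difficulty is that $e(\nu)$ sees only the convex hulls of the feasible sets. We exchange a coordinate between two solutions, and find that the error of the optimal value is, in a weak sense, strongly convex in $p$. A small function cannot have this property on a long interval. So the atoms must block all short paths that cross a sufficient range of levels. In the plane, walls of atoms along level curves suffice. For $s\ge3$, obstacles can be bypassed inside a level surface, and many more atoms are needed.

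The walls in the plane can indeed be used. We call $\mu$ *Archimedean* if

$$F(y)=\psi\big(u_1(y_1)+\dots+u_s(y_s)\big),\qquad u_l=\psi^{-1}\circ F_l.\tag{3}$$

Here the $F_l$ are the marginal distribution functions, and $\psi:[-\infty,0]\to[0,1]$ is an increasing homeomorphism which is convex and $\mathcal C^2$ on $(-\infty,0)$. Independent components correspond to $\psi=\exp$.

**Theorem 4.** *Assume (A). If $s=2$ and $\mu$ is Archimedean, then*
$$K^{-1}N^{-2/3}\le E(N)\le KN^{-2/3}.$$

By Theorem 2, any measure attaining this order has Kolmogorov distance at least $K^{-1}N^{-2/3}$ from $\mu$. Thus, in this case, no scenario set is nearly optimal both for the discrepancy and for the solutions.

## 3. Lipschitz Rates at a Single Level

Theorem 2 provides a bad level in $I$, but that level depends on $\nu$. We now decide when a level prescribed in advance can be approximated without any loss in the exponent.

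The surface $S=\{y\mid F(y)=p^0\}$ is called *separable at $y^0$* if, near $y^0$, it is the zero set of a function

$$\sigma(y)=u_1(y_1)+\dots+u_s(y_s),\qquad u_l\in\mathcal C^1,\quad u_l'>0 .$$

For $s=2$ this always holds, by the implicit function theorem. By (3), it holds for Archimedean distributions in every dimension.

For $\nu\in\mathcal P_N$, let $X_l$ be the set of $l$-th coordinates of the atoms. Every solution of $(P_\nu)$ belongs to $X_1\times\dots\times X_s$, since otherwise one of its coordinates could be decreased.

**Theorem 5.** *Assume (A), let $S$ be separable at $y^0$, and let $C$ be sufficiently small. If $\nu\in\mathcal P_N$ and $\delta=d_K(\nu,\mu)$ is sufficiently small, then the atoms of $\nu$ can be moved so that the resulting measure $\nu'\in\mathcal P_N$ satisfies $d_K(\nu',\mu)\le K\delta$ and $e_0(\nu')\le K\delta$. Moreover,*

$$K^{-1}N^{-1}\le E_0(N)\le KN^{-1}(\log N)^{s-1/2}\qquad(N\ge2).$$

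*Proof.* The functions $F-p^0$ and $\sigma$ have the same zeros near $y^0$ and positive partial derivatives. So on a small closed cube $W=\prod W_l$ centred at $y^0$ they have the same sign, and $|\sigma|\le K_0|F-p^0|$ for some $K_0$. Take $C$ so small that all $y(c,p^0)$ are interior to $W$.

Put $h=4K_0\delta$. On each complete interval $\{t\mid ih\le u_l(t)<(i+1)h\}\subseteq W_l$ with $i\in\mathbb Z$, define

$$T_l(t)=u_l^{-1}\big((i+\tfrac1{2s})h\big),$$

and let $T_l(t)=t$ elsewhere. The map $T_l$ is nondecreasing and right continuous, and $|T_l(t)-t|=O(h)$. Replace the coordinates $\xi_l$ of each atom by $\min\{t\mid T_l(t)\ge\xi_l\}$. Then $F_{\nu'}=F_\nu\circ T$ with $T=(T_1,\dots,T_s)$. Since $F$ is Lipschitz, $d_K(\nu',\mu)=O(\delta)$.

By Theorem 1, for small $\delta$ all solutions of $(P_{\nu'})$ at the level $p^0$ lie in the part of $W$ covered by products of complete intervals. For $y$ in that part, put $i_l=\lfloor u_l(y_l)/h\rfloor$. Then $\sigma(Ty)=(\sum i_l+\frac12)h$, so $|F(Ty)-p^0|\ge2\delta$. Hence

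$$F_{\nu'}(y)\ge p^0\iff \textstyle\sum_l i_l\ge0 .$$

It follows that every solution $y$ satisfies $\sigma(y)\ge0$, that is, $F(y)\ge p^0$. Furthermore, within distance $O(h)$ of $y(c,p^0)$ there is a point $x$ with $u_l(x_l)\in h\mathbb Z$ for all $l$ and $\sigma(x)=0$. It is feasible for $(P_{\nu'})$ and lies on $S$. Statement 3 of Lemma 9 gives

$$\langle c,y-y(c,p^0)\rangle\le\langle c,x-y(c,p^0)\rangle=O(h^2),$$

and statement 2 yields $\|y-y(c,p^0)\|=O(h)$.

The upper bound for $E_0(N)$ now follows from (1). For the lower bound, observe that the first coordinates of the points $y(c,p^0)$, $c\in C$, fill a nondegenerate interval, while $X_1$ has at most $N$ elements. □

Without separability, a power of $N$ is lost.

**Theorem 6.** *Assume (A), $s\ge3$ and $F\in\mathcal C^3(U)$. If $S$ is not separable at $y^0$, then, however small $C$ is,*
$$E_0(N)\ge K^{-1}N^{-9s/(9s+1)}.$$

The alternative between additive structure and a power saving is of the kind found by Elekes and Szabó [4] for points of a Cartesian product on an algebraic surface. Our points are only close to a smooth surface, so we argue directly. The use of nearby pairs of points is borrowed from Solymosi and Zahl [16]. The last step is the sublevel set argument of Carbery, Christ and Wright [3].

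*Proof.* *Step 1: a nonzero mixed derivative.* Near $y^0$, write $S$ as a graph $y_s=\eta(y_1,\dots,y_{s-1})$ over an open cube, chosen so small that $\nabla F\in C$ on the graph. For distinct $i,j<s$ let

$$G_{ij}=\log(\partial_i\eta/\partial_j\eta)=\log(\partial_iF/\partial_jF),$$

regarded as a $\mathcal C^2$ function on this cube.

Suppose that $\partial_i\partial_jG_{ij}$ and $\partial_kG_{ij}$, $k\notin\{i,j\}$, vanish identically for all $i\ne j$. Then $G_{i1}=\alpha_i(y_i)-\beta_i(y_1)$. For $i,j\ge2$ the function $G_{ij}=G_{i1}-G_{j1}$ does not depend on $y_1$, so we may take all $\beta_i$ equal to one function $\alpha_1$. Choose $u_l$ with $u_l'=e^{\alpha_l}$. In the variables $u_l(y_l)$, all partial derivatives of $\eta$ coincide. Thus $\eta=\chi(u_1+\dots+u_{s-1})$ with $\chi'<0$, and $S$ is separable with $u_s=-\chi^{-1}$. This contradicts the hypothesis.

After renumbering, $G=G_{12}$ therefore satisfies $\partial_1\partial_2G(\bar y)\ne0$ or $\partial_kG(\bar y)\neq0$ at some point $\bar y$, with $k\ge3$. The substitution $y_k=w_k+\tau(y_1-\bar y_1)(y_2-\bar y_2)$ adds $\tau\,\partial_kG(\bar y)$ to the mixed derivative at $\bar y$. In either case, we can parametrize a piece of $S$ by $(y_1,y_2,w)$ in a closed cube $Z\subset\mathbb R^{s-1}$ so that, in these variables,

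$$|\partial_1\partial_2G|\ge K^{-1}\quad\text{on }Z.\tag{4}$$

*Step 2: solutions that differ in only two coordinates.* Let $\nu\in\mathcal P_N$ and $\rho=e_0(\nu)$. We may assume that $\rho$ is small. Put $M=\max\{1,N\rho\}$. We shall prove

$$M^{9s-10}\ge \frac1{K\rho\log(1/\rho)}.\tag{5}$$

For small $\rho$, this gives $N\rho=M\ge\rho^{-1/(9s)}$, which is the assertion. Let $\lambda=\Lambda M^{s-2}\rho$ with a large constant $\Lambda$. We may assume that $\lambda$ is small, since otherwise (5) holds.

Call $z\in S$ *light* if, for every $l$, the interval $[z_l-2\lambda,z_l+2\lambda]$ contains at most $AN\lambda$ points of $X_l$. Each coordinate function has nonzero differential on $S$. So the mean over $Z$ of this number of points is $O(N\lambda)$. Fix $A$, independently of $\Lambda$, such that at least half of $Z$ is light.

Let $z$ be light. Within distance $\lambda$ of $z$ there are at least $K^{-1}(\lambda/\rho)^{s-1}$ points $\zeta\in S$ with mutual distances greater than $2\rho$. For each of them choose an element of $\Psi(\nu;\nabla F(\zeta),p^0)$. These solutions are distinct and lie within $2\lambda$ of $z$. Their last $s-2$ coordinates form at most $(AM\lambda/\rho)^{s-2}$ different tuples.

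If $\Lambda$ is large, two of the solutions, say $x$ and $x'$ belonging to $\zeta$ and $\zeta'$, must therefore have a difference $d=x'-x=(d_1,d_2,0,\dots,0)\ne0$. By optimality,
$$\langle\nabla F(\zeta),d\rangle\ge0\ge\langle\nabla F(\zeta'),d\rangle .$$
Hence $|\langle\nabla F(z),d\rangle|\le K\lambda\|d\|$. Since $\lambda$ is small, $d_1d_2\neq0$ and

$$G(z)=\log|d_2|-\log|d_1|+O(\lambda).\tag{6}$$

*Step 3: counting rectangles.* Fix $w$ such that at least half of the corresponding square in $Z$ is light. For $l=1,2$, the number $|d_l|$ is determined by $y_l$ and two positions in the ordered list $X_l\cap[y_l-2\lambda,y_l+2\lambda]$. There are at most $(AN\lambda)^4\le KM^{4(s-1)}$ choices of these four positions. By (6), one choice yields step functions $\alpha,\beta$ and a measurable planar set $\Omega$ with

$$|\Omega|\ge K^{-1}M^{-4(s-1)},\qquad |G-\alpha(y_1)-\beta(y_2)|\le K\lambda\ \text{ on }\Omega .$$

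By (4), an axis-parallel rectangle with all four corners in $\Omega$ has area $O(\lambda)$. So the sections $\Omega_t=\{y_2\mid(t,y_2)\in\Omega\}$ satisfy $|\Omega_t\cap\Omega_{t'}|\le K\min\{1,\lambda/|t-t'|\}$. The Cauchy–Schwarz inequality gives

$$|\Omega|^2\le K\iint|\Omega_t\cap\Omega_{t'}|\,dt\,dt'\le K\lambda\log(1/\lambda)\le KM^{s-2}\rho\log(1/\rho).$$

Comparing the two bounds on $|\Omega|$ proves (5). □

## 4. Illustration for Normal Distributions

A nondegenerate normal distribution satisfies (A) at every point (Proposition 13). For $s\ge3$, the sequence $E(N)$ therefore has exponent 1/2, whatever the correlations are. The following examples concern the two ways of improving on this rate. We write $\Phi$ for the standard normal distribution function.

*Example 7.* The program simulated in Section 4 of [7] has $F(y)=\Phi(y_1)\Phi(y_2)$, equal costs and $p^0=1/2$. By Corollary 3, low discrepancy scenarios give $e(\nu_N)=N^{-1/2+o(1)}$.

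The proof of Theorem 4 gives the following better scenarios. Let $m\ge2$ and $x^i=\Phi^{-1}(e^{-(i+1)/m^2})$. For $0<j<2m$, take the $jm$ points

$$(x^i,\,x^{jm-1-i}),\quad 0\le i<jm,\qquad\text{each with weight}\quad \frac4m\,\sinh^2\!\Big(\frac1{2m}\Big)\,e^{-j/m}.$$

They lie on the level curve $F=e^{-(jm+1)/m^2}$. The remaining mass is placed on at most two lower curves. There are $O(m^3)$ atoms, and the error is $O(m^{-2})$. The scenarios are very unevenly spread: near $y^0$ their spacing has order $m^{-2}$ along the curves, while the curves are about $m^{-1}$ apart.

*Example 8.* Let $s\ge3$. For independent standard normal components, $E_0(N)$ has exponent 1 by Theorem 5. Now give the first two components a correlation $\tau$ with $0<|\tau|<1$, and keep the others independent. With

$$a=\frac{y_2-\tau y_1}{\sqrt{1-\tau^2}},\qquad b=\frac{y_1-\tau y_2}{\sqrt{1-\tau^2}},$$

we have $\partial_1F/\partial_2F=\Phi'(y_1)\Phi(a)/(\Phi'(y_2)\Phi(b))$. Therefore

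$$\partial_1\partial_2\log\frac{\partial_1F}{\partial_2F}=-\frac{\tau}{1-\tau^2}\big[(\log\Phi)''(a)-(\log\Phi)''(b)\big].$$

If $S$ were separable at some point, the quotient would equal $u_1'(y_1)/u_2'(y_2)$ on an open set of pairs $(y_1,y_2)$. Then $(\log\Phi)''$ would be constant on an interval, and by analyticity on $\mathbb R$, which is false. So Theorem 6 applies: one nonzero correlation already rules out the exponent 1, at every level.

## 5. Appendix

**Lemma 9.** *There are compact neighbourhoods $C'$ of $c^0$ and $I'$ of $p^0$ such that the following holds for $(c,p)\in C'\times I'$.*

1. *$\Psi(\mu;c,p)$ consists of one point $y(c,p)\in U$, which is a Lipschitz function of $(c,p)$.*
2. *If $F(y)\ge p$, then $\min\{\|y-y(c,p)\|^2,1\}\le K\langle c,y-y(c,p)\rangle$.*
3. *If $F(x)=p$, then $\langle c,x-y(c,p)\rangle\le K\|x-y(c,p)\|^2$.*

*Proof.* Put $b=F^r$. On $U$ the Hessian of $b$ is positive definite and $\nabla F\neq0$. Hence $(y,\lambda)\mapsto(-\lambda\nabla b(y),F(y))$ has a nonsingular derivative for $\lambda>0$. Its local inverse provides $y^*=y(c,p)$ and a multiplier $\lambda$ which is bounded and bounded away from zero. Convexity on $\mathbb R^s$ and strong convexity on $U$ give

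$$b(y)-b(y^*)\ge-\lambda^{-1}\langle c,y-y^*\rangle+K^{-1}\min\{\|y-y^*\|^2,1\}.$$

The left side is nonpositive if $F(y)\ge p$. This proves 1 and 2. Statement 3 follows from Taylor's formula if $x$ is near $y^*$, and is trivial otherwise. □

The sets $C$ and $I$ are always chosen in the interiors of $C'$ and $I'$.

*Proof of Theorem 1.* Let $\delta=d_K(\nu,\mu)$. The inclusions $\{F\ge p+\delta\}\subseteq\{F_\nu\ge p\}\subseteq\{F\ge p-\delta\}$ and statement 1 of Lemma 9 give

$$|\varphi(\nu;c,p)-\varphi(\mu;c,p)|\le K\delta.\tag{7}$$

Apply statement 2 at the level $p-\delta$ to $y\in\Psi(\nu;c,p)$. This yields $\|y-y(c,p-\delta)\|=O(\sqrt\delta)$, and the first assertion follows. The second follows from (1). □

*Proof of Theorem 4.* The lower bound is part of Theorem 2. For the upper bound, we discretize a distribution with a piecewise linear generator. It is well known that such a distribution lives on level curves; see [12].

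Fix an integer $T$ with $\psi(1-T)<\min I$. Let $m$ be large and $n=m^2$. Interpolate $\psi$ linearly at the nodes $-j/m$, $0\le j\le Tm$. Continue the last piece linearly to the left, and take the positive part. The resulting function $\tilde\psi$ is convex and nondecreasing, has $O(m)$ kinks, and satisfies $\tilde\psi(0)=1$. It vanishes to the left of $-T-\psi(-T)/\psi'(-T)$. On compact subsets of $(-T,0)$ we have $\tilde\psi-\psi=O(1/n)$.

For integers $k\ge0$, put

$$H(k)=\tilde\psi(-k/n),\qquad w_k=H(k)-2H(k+1)+H(k+2)\ge0 .$$

Only $O(m)$ of the $w_k$ are nonzero, and these have $k=O(n)$. Since the marginals are continuous, we can choose $x_l^i$ with $u_l(x_l^i)=-(i+1)/n$ for $i\ge0$. Let $\nu$ give the mass $w_{i+j}$ to the point $x^{ij}=(x_1^i,x_2^j)$. Telescoping twice shows that the total mass is $H(0)=1$ and that $F_\nu(x^{ij})=H(i+j)$. The number of atoms is $O(m^3)$.

Let $p\in I$, and let $k$ be the largest integer with $H(k)\ge p$. Then

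$$\{F_\nu\ge p\}=\bigcup_{i+j=k}\big(x^{ij}+\mathbb R^2_+\big).$$

By (3), all these corners lie exactly on the curve $F=p'$, where $p'=\psi(-(k+2)/n)$. The number $-k/n$ is within $O(1/m)$ of $\psi^{-1}(p)$. Hence $H(k)\ge p>H(k+1)$ implies $p'=p+O(1/n)$.

By (A) and (3), the $u_l$ are negative and have continuous positive derivatives on the sides of $U$. Rounding $u_1(y_1(c,p'))$ to a multiple of $1/n$ therefore gives a corner within $O(1/n)$ of $y(c,p')$. By statement 3 of Lemma 9, every $y\in\Psi(\nu;c,p)$ satisfies $\langle c,y-y(c,p')\rangle=O(n^{-2})$. Since $F(y)\ge p'$, statements 2 and 1 give $\|y-y(c,p)\|=O(1/n)$. It remains to choose $m$ of order $N^{1/3}$. □

We now prepare the proof of Theorem 2. Fix closed cubes $U_0\subset U_1\subset U$ centred at $y^0$, with half side lengths $\theta$ and $2\theta$, such that $(\nabla F(z),F(z))$ is interior to $C\times I$ for $z\in U_1$. Choose $0<\gamma\le1\le\Gamma$ with

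$$\gamma\le\partial_lF\le\Gamma\quad(l=1,\dots,s),\qquad\partial_1\partial_2F\ge\gamma\qquad\text{on }U_1 .$$

For $\nu\in\mathcal P_N$, put

$$\rho=e(\nu),\qquad D(c,p)=\varphi(\nu;c,p)-\varphi(\mu;c,p),\qquad\varepsilon=\sup_{C\times I}|D| .$$

We have $\rho>0$, since only finitely many points occur as solutions of $(P_\nu)$. In view of (2), Theorem 2 is trivial if $\rho$ is bounded away from zero. From now on, $\rho$ is assumed to be sufficiently small.

**Lemma 10.**

1. *For $c,c'\in C$ and $p\in I$, one has $|D(c,p)|\le\rho\|c\|$ and $|D(c,p)-D(c',p)|\le\rho\|c-c'\|$. In particular, $\varepsilon\le K\rho$.*
2. *For each $z\in U_1$ there is $x$ with $\|x-z\|\le\rho$, $F_\nu(x)\ge F(z)$ and*
$$F(x)\le F(z)+D(\nabla F(z),F(z))+K\rho^2 .$$
3. *If $w$ is within distance $\theta/2$ of $U_0$ and $q=F_\nu(w)$, then $|q-F(w)|\le K\rho$ and*
$$F(w)\ge q+D(\nabla F(w),q)-K\rho^2 .$$

*Proof.* Ad 1.: The first bound is immediate. Both optimal values are concave in $c$, and solutions are supergradients. Hence the derivative of $t\mapsto D(c+t(c'-c),p)$ is bounded in modulus by $\rho\|c'-c\|$ almost everywhere.

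Ad 2.: Take $x\in\Psi(\nu;\nabla F(z),F(z))$. Then $\langle\nabla F(z),x-z\rangle=D(\nabla F(z),F(z))$, and Taylor's formula applies.

Ad 3.: Let $\mathbf 1=(1,\dots,1)$. Statement 2 at $w-\rho\mathbf 1$ gives a point $x\le w$, so $q\ge F(w-\rho\mathbf 1)$. Suppose that $q\ge F(z)$ for $z=w+2\rho\mathbf 1$. Then $w$ is feasible for $(P_\nu)$ at the level $F(z)$, and $D(\nabla F(z),F(z))\le-2\rho\|\nabla F(z)\|$. This contradicts statement 1. Therefore $q=F(z)$ for some $z=w+t\mathbf 1$ with $|t|\le2\rho$. Feasibility of $w$ at the level $q$ yields

$$D(\nabla F(z),q)\le\langle\nabla F(z),w-z\rangle\le F(w)-q+K\rho^2 .$$

By statement 1, replacing $\nabla F(z)$ by $\nabla F(w)$ on the left costs $O(\rho^2)$. □

Let $\Lambda\ge2$ be a constant to be fixed later, and put

$$\ell=\Lambda\rho,\qquad R=2\ell/\gamma,\qquad\kappa=\gamma/(8\Gamma^2).$$

A point $z\in U_0$ is called *free* if no atom $\xi$ of $\nu$ satisfies both $|\xi_1-z_1|\le R$ and $|\xi_l-z_l|\le R$ for some $l\ge2$. Suppose that $z$ is free. For each atom, one of the two conditions $\xi_1\le y_1$ and $(\xi_2,\dots,\xi_s)\le(y_2,\dots,y_s)$ does not depend on $y$ in the cube $\|y-z\|_\infty\le R$. On this cube we thus have a decomposition

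$$F_\nu(y)=f_1(y_1)+f_2(y_2,\dots,y_s).\tag{8}$$

In the next two proofs, the constants $K$ do not depend on $\Lambda$.

**Lemma 11.** *Let $\Lambda$ be sufficiently large and $\ell$ sufficiently small. Let $z\in U_0$ be free, $c=\nabla F(z)$ and $t=F(z)$. Suppose that $t-p$ and $p'-t$ belong to $[\ell/2,3\ell/2]$. Then there are $q,q'\in(p,p')$ with $|q-t|\le\ell/8$ and $\Delta:=q+q'-p-p'\ge0$ such that*

$$D(c,q)+D(c,q')+\Delta\le D(c,p)+D(c,p')-\kappa\ell^2 .$$

*Proof.* Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors. Choose $a,b\in[\ell/(2\Gamma),3\ell/(2\gamma)]$ with $F(z-a\mathbf e_2)=p$ and $F(z+b\mathbf e_1)=p'$. Apply statement 2 of Lemma 10 to these two points, obtaining $x$ and $x'$. Exchange their first coordinates:

$$w=(x_1,x_2',\dots,x_s'),\qquad w'=(x_1',x_2,\dots,x_s).$$

Put $q=F_\nu(w)$ and $q'=F_\nu(w')$. All four points lie in the cube where (8) holds, so

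$$q+q'=F_\nu(x)+F_\nu(x')\ge p+p'.$$

We have $\|w-z\|\le2\rho$. Statement 3 of Lemma 10, applied to $w,x,x'$, shows that $|q-t|$ and $\Delta$ are $O(\rho)$. For large $\Lambda$ both are at most $\ell/8$, and then $q,q'\in(p,p')$.

Since $x'-x=b\mathbf e_1+a\mathbf e_2+O(\rho)$, integration of the mixed derivatives gives

$$F(x)+F(x')-F(w)-F(w')\ge\gamma ab-K\rho\ell\ge2\kappa\ell^2-K\rho\ell .$$

Now use statement 2 of Lemma 10 for $x,x'$ and statement 3 for $w,w'$. All gradients that occur are within $K\ell$ of $c$. By statement 1, replacing them by $c$ costs $O(\rho\ell)$. We obtain

$$q+q'+D(c,q)+D(c,q')\le p+p'+D(c,p)+D(c,p')-2\kappa\ell^2+K\rho\ell .$$

For large $\Lambda$, the last term is at most $\kappa\ell^2$. □

We cannot prescribe the levels $q,q'$ in Lemma 11, and the jumps of $D(c,\cdot)$ may be much larger than the gain $\kappa\ell^2$. So these inequalities cannot simply be added. We use a maximum principle instead.

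**Proposition 12.** *The constant $\Lambda$ can be fixed so that the following holds for sufficiently small $\rho$. Let $n\ge2$ be even and $L=n\ell$. Suppose that $z^0,\dots,z^n\in U_0$ are free and satisfy*

$$F(z^j)=F(z^0)+j\ell\quad(0\le j\le n),\qquad\sum_{j=1}^n\|z^j-z^{j-1}\|\le(1+1/\gamma)L .$$

*Then $L^2\le160\,\varepsilon/\kappa$.*

*Proof.* Put $t_j=F(z^j)$ and $J_j=[t_j-\ell/2,t_j+\ell/2)$. On $J=\bigcup_j J_j\subseteq I$, define
$$d(p)=D(\nabla F(z^j),p)\qquad(p\in J_j).$$
For $0<j<n$, let $v_j=\|z^{j+1}-z^j\|+\|z^j-z^{j-1}\|$.

Given $p\in J_{j-1}$ and $p'\in J_{j+1}$, apply Lemma 11 at $z^j$. Together with statement 1 of Lemma 10, it gives $q\in J_j$ and $q'\in(p,p')$ with

$$d(q)+d(q')+\Delta\le d(p)+d(p')-\kappa\ell^2+K_1\rho v_j\tag{9}$$

for some constant $K_1$. Set $\alpha=\kappa/5$, $\beta_j=2K_1v_j/\Lambda$ and $B=\sum\beta_j$. Then $B\le4K_1(1+1/\gamma)L/\Lambda$. Fix $\Lambda$ so large that Lemma 11 holds and $B\le\alpha L/32$. With $t_*=t_{n/2}$, introduce

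$$V(p)=\sum_{0<j<n}\beta_j|p-t_j|,\qquad g(p)=\frac\alpha2(p-t_*)^2-V(p).$$

Since $L\le1$, the function $g$ is 1-Lipschitz on $J$.

Let $\tilde q=p+p'-q=q'-\Delta$, and consider $g(p)+g(p')-g(q)-g(\tilde q)$. The quadratic part of $g$ contributes
$$\alpha(q-p)(p'-q)\le9\alpha\ell^2/4\le\kappa\ell^2/2 .$$
Each term of $-V$ is concave and contributes a nonpositive amount. The term with index $j$ contributes at most $-\beta_j\ell/2=-K_1\rho v_j$, because

$$|p-t_j|+|p'-t_j|-|q-t_j|-|\tilde q-t_j|\ge2\min\{t_j-p,\,p'-t_j\}-2|q-t_j|\ge\ell/2 .$$

Moreover, $g(q')\ge g(\tilde q)-\Delta$. For $f=d-g$, inequality (9) therefore gives

$$f(q)+f(q')\le f(p)+f(p')-\kappa\ell^2/2.\tag{10}$$

Let $m_j=\inf_{J_j}f$. Suppose that $m_j\ge\max\{m_{j-1},m_{j+1}\}$ for some $0<j<n$. Since $q\in J_j$ and $q'\in J_{j-1}\cup J_j\cup J_{j+1}$, the left side of (10) is at least

$$\max\{m_{j-1},m_{j+1}\}+\min\{m_{j-1},m_{j+1}\}=m_{j-1}+m_{j+1}.$$

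Choosing $p$ and $p'$ as near minimizers of $f$ on $J_{j-1}$ and $J_{j+1}$ contradicts (10). Hence the largest $m_j$ occurs at an endpoint, and $m_{n/2}\le\max\{m_0,m_n\}$.

Finally, $|d|\le\varepsilon$ and $V$ is $B$-Lipschitz. Thus

$$m_{n/2}\ge-\varepsilon-\frac{\alpha\ell^2}8+V(t_*)-\frac{B\ell}2,\qquad \max\{m_0,m_n\}\le\varepsilon-\frac{\alpha L^2}8+V(t_*)+\frac{BL}2 .$$

Using $\ell\le L/2$ and $B\le\alpha L/32$, we conclude that $\alpha L^2/16\le2\varepsilon$. □

*Proof of Theorem 2.* Fix $\Lambda$ as in Proposition 12. Then $\ell$ and $R$ are constant multiples of $\rho$.

*Case 1: $s=2$.* Let $n\ge2$ be the smallest even integer such that $L=n\ell$ satisfies $L^2>160\,\varepsilon/\kappa$. Then $L\le K(\sqrt\varepsilon+\rho)$. A vertical segment of length $L/\gamma$ in $U_0$ contains points $z^0,\dots,z^n$ with the levels and the total length required in Proposition 12. So one of these points is not free.

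Consequently, every closed axis-parallel rectangle in $U_0$ of width $2R$ and height $L/\gamma+2R$ contains an atom. Both sides tend to zero with $\rho$, since $\varepsilon\le K\rho$. Counting disjoint rectangles gives

$$N\rho\,(\sqrt\varepsilon+\rho)\ge K^{-1}.\tag{11}$$

With $\varepsilon\le K\rho$, this proves $\rho\ge K^{-1}N^{-2/3}$.

Now let $\delta=d_K(\nu,\mu)$. We have $\varepsilon\le K\delta$: for small $\delta$ this is (7), and otherwise it holds because $\varepsilon$ is bounded. If $\rho\le\sqrt\delta$, then (11) gives $\rho\ge1/(KN\sqrt\delta)$. If $\rho>\sqrt\delta$, the same bound follows from (2).

*Case 2: $s\ge3$.* Assume that $NR^2\le\omega$, where $\omega>0$ is a small constant to be chosen. We construct a long sequence of free points. Put $L_0=\theta/(2+2/\gamma)$, and choose an even $n$ with $L=n\ell\in[L_0/2,L_0]$.

The interval $[y^0_1-\theta/2,\,y^0_1+\theta/2]$ contains at least $\theta/(4R)$ disjoint closed intervals of length $2R$. One of them, with midpoint $\bar x$, contains the first coordinates of at most $4NR/\theta$ atoms. For $l\ge2$, let $B_l$ be the union of the open intervals of radius $2R$ around the $l$-th coordinates of these atoms. Then $|B_l|\le16\omega/\theta$, and every $z\in U_0$ with $z_1=\bar x$ and $z_l\notin B_l$ for all $l\ge2$ is free. Choose $\omega$ so small that

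$$|B_l|<\theta\quad(l\ge2),\qquad(1+\Gamma/\gamma)(|B_2|+|B_3|)\le L_0/2 .$$

Then there is a free point $z^0$ of this form with $\|z^0-y^0\|_\infty\le\theta/2$.

We pass from $z^{j-1}$ to $z^j$ in two moves. First increase the second coordinate until $F$ has grown by $\ell$. Then slide along the level curve of $F$ in the $(y_2,y_3)$-plane, increasing $y_2$ and decreasing $y_3$. Stop at the first point with $y_2\notin B_2$ and $y_3\notin B_3$; the slide may have length zero. The other coordinates never change.

As long as the path stays in $U_1$, the first moves have total length at most $L/\gamma$. Before a slide stops, $y_2\in B_2$ or $y_3\in B_3$. Its element of arc length is at most $(1+\Gamma/\gamma)|dy_l|$ for both $l=2$ and $l=3$. Since $y_2$ and $y_3$ are monotone along the whole path, all slides together have length at most

$$(1+\Gamma/\gamma)(|B_2|+|B_3|)\le L .$$

The total length is therefore at most $(1+1/\gamma)L\le\theta/2$. So the path remains in $U_0$, the construction can be completed, and all $z^j$ are free.

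Proposition 12 now gives $L_0^2/4\le160\,\varepsilon/\kappa\le K\rho$, which is false for small $\rho$. Hence $NR^2>\omega$, that is, $\rho\ge K^{-1}N^{-1/2}$. □

It remains to verify (A) for normal distributions. For independent components, the strong convexity is Proposition 14 of [7]. In general it follows from a strict form of the variance inequality of Brascamp and Lieb [2], and we include the short argument.

**Proposition 13.** *A nondegenerate normal distribution satisfies (A) for every $r<0$ and every bounded open cube $U$.*

*Proof.* The measure is log-concave and has a smooth positive density, so only the strong convexity needs proof. Let $\xi\sim\mu$ have covariance matrix $\Sigma$. Differentiation under the integral gives

$$\nabla^2\log F(y)=\Sigma^{-1}\big[\operatorname{Cov}(\xi\mid\xi\le y)-\Sigma\big]\Sigma^{-1}.$$

Let $\eta$ be a nonzero linear functional of $\xi$, standardized to mean zero and variance one. Given $\xi\le y$, it has a density $f$ proportional to $e^{-t^2/2-W(t)}$, where $W(t)=-\log\mathbb P(\xi\le y\mid\eta=t)$. The function $W$ is nonnegative, and it is convex by Prékopa's theorem [13]. It tends to $+\infty$ in at least one direction, because $\eta$ is correlated with some component of $\xi$. Hence $W$ is not affine on all of $\mathbb R$.

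Let $(a,b)$ be the interior of the domain of $W$, and let $\bar\eta$ be the mean under $f$. Integration by parts gives

$$\operatorname{Var}_f(\eta)=1-\operatorname{Cov}_f(\eta,W'(\eta))-(b-\bar\eta)f(b-)-(\bar\eta-a)f(a+),$$

where the terms at infinite endpoints are zero. All three subtracted terms are nonnegative. If $W'$ is not constant, the covariance is positive. If $W'$ is constant, then $(a,b)\neq\mathbb R$ and a boundary term is positive. Thus $\operatorname{Var}_f(\eta)<1$, and $\nabla^2\log F$ is negative definite. Finally,

$$\nabla^2F^r=F^r\big(r\,\nabla^2\log F+r^2\,\nabla\log F\,(\nabla\log F)^T\big)$$

is continuous and positive definite, hence uniformly positive definite on bounded sets. □
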